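\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,total={16cm,25cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\err}{\operatorname{err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\noindent{\LARGE\bf Optimal Tracking of Multiple Quantiles in Dynamically Varying Data Streams with One Spare Value}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study how to track $K$ quantiles of a data stream whose distribution changes in an arbitrary and unknown way. Incremental estimators need very little memory, but depend on a step size. Estimators that provably adapt to the unknown speed of change keep a window of the data or a large summary of it.

We show that little memory and full adaptivity can be had together. Our estimator stores $K+1$ observations and $O(K)$ further words, only compares observations, has no step size, and always reports ordered estimates. At every time, and for every stream, its error obeys the bound of the best sliding window chosen in hindsight, up to a logarithmic factor that unlimited memory cannot remove in mean square. The bound does not grow with $K$. The one spare value is necessary. If the distribution moves by at most $\Delta$ per step, the optimal root mean squared error of comparison-based estimators is, up to logarithms and for fixed $K$, of order $\Delta^{1/4}$ with $K$ stored observations and $\Delta^{1/3}$ with $K+1$ or any larger number.
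\end{abstract}

\section{Introduction}

We consider running estimates of several quantiles of the \emph{current} distribution of a data stream. An estimator for this task should meet four requirements:
\begin{itemize}
\item[1.] It follows changes of location, scale and shape, whether gradual or abrupt, without being told how fast they are.
\item[2.] It needs no assumptions on the scale, tails or smoothness of the distribution.
\item[3.] Its estimates are ordered at every step.
\item[4.] Its memory and its work per sample are constant per quantile.
\end{itemize}
Hammer, Yazidi and Rue \cite{HYR} designed the estimator MDUMIQE with such goals in mind. It keeps one number per quantile and prevents crossings by limiting each step to a fraction of the distance to the neighbouring estimates. Their convergence theorem concerns static streams. Their experiments suggest that a single parameter value can serve for both slow and fast change. They also show that the limited steps cost accuracy when the quantiles are many and the change is fast, and the authors leave that case as an open problem.

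One family of methods works with a window of recent data. Mazzetto and Upfal \cite{MU} proved that the window length can be chosen from the data almost as well as in hindsight. Applied to half-lines, their theorem is the strongest guarantee we know of for requirements 1--3, but their algorithm keeps the past observations. Window summaries \cite{AM} and quantile sketches \cite{KLL} reduce the memory, but store at least of order $1/\epsilon$ observations for accuracy $\epsilon$. Even for the mean of a single sequence of bits, the adaptive window method of \cite{BG} keeps logarithmically many counters.

A second family updates one or a few numbers per quantile. It includes stochastic approximation \cite{Tierney}, frugal streaming \cite{MMS} and the joint estimators of \cite{Cao,HYR,HYR2}. These take their steps on the scale of the data, so their accuracy depends on the density and on a step size. The step size is tuned from the data in \cite{HYRR}. Recent work on ordered quantile forecasts \cite{DGT,OT,LDO} controls long-run coverage or cumulative loss, rather than the error at the present time. Finally, a constant number of stored observations and counters suffices to approximate one quantile of a fixed data set that arrives in random order \cite{GM,MV}. In that setting the distribution does not change.

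In this paper we give an estimator that meets all four requirements and is statistically optimal (Theorem \ref{thm:main}). To our knowledge it is the first to obtain the sliding window guarantee with constant memory per quantile, even for $K=1$. It stores one observation per quantile and one spare observation shared by all of them. We then prove that the spare cannot be removed (Theorem \ref{thm:cells}). So for comparison-based estimators, one value per quantile loses a power of the drift, and one additional value in total recovers the rate of unlimited memory.

Several ingredients have known origins. Testing many window lengths at once goes back to Lepski \cite{Lepski}. Approaching a quantile through stored samples is the idea of \cite{GM,MV}, and rounded counts over windows are used in \cite{DGIM,BEFK}. The new parts are the way the spare is shared among quantiles and time scales, the check that makes a slowly prepared update safe under sudden change, and a monitor that needs only ten bits per quantile and time scale.

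\section{Estimation of multiple quantiles}
\label{sec:est}

Let $X_1,X_2,\dots$ be the stream, and let $F_n$ be the conditional distribution function of $X_n$ given everything that happened before step $n$. We assume nothing about $F_n$. It may have atoms or heavy tails, and it may depend on earlier samples and estimates. Fix levels $0<q_1<\dots<q_K<1$. After seeing $X_n$, an estimator reports $\widehat Q_n(q_1),\dots,\widehat Q_n(q_K)$. Its rank error at level $q_k$ is
\[
\err_n(k)=\operatorname{dist}\Big(q_k,\ \big[F_n(\widehat Q_n(q_k)-),\,F_n(\widehat Q_n(q_k))\big]\Big).
\]
The drift over the last $m$ steps is
\[
d_n(m)=\max_{n-m<s\le n}\|F_s-F_n\|_\infty .
\]
For independent samples, the empirical quantiles of the last $m$ observations have error at most of order $d_n(m)+\sqrt{\log(2/\delta)/m}$, with probability $1-\delta$. The best $m$ is unknown and varies with $n$. Our aim is to compete with it at every time.

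To break ties, we attach an independent uniform label from $[0,1]$ to each observation and order the pairs lexicographically. The distribution function of a pair at $(x,u)$ is $(1-u)F_n(x-)+uF_n(x)$. This law has no atoms, the drift does not increase, and the rank error of a pair bounds that of its first coordinate. We therefore treat all $F_n$ as atomless.

\subsection{The spare-cell estimator}

The smallest of $b$ samples above a point $x$ exceeds $x$ by about $1/b$ in rank, whatever the distribution. One spare cell can therefore make a step of rank size $h$ from about $1/h$ samples. Noticing an error of size $h$ takes about $1/h^2$ samples, and at accuracy $h$ only $1/h$ levels need to be distinguished. So one spare cell has time to serve all levels. We now turn this into an algorithm, which we call SPIQE (spare-cell incremental quantile estimator).

The inputs are a confidence parameter $\delta\in(0,1)$ and an upper bound $N\ge\max(K,2)$ on the window lengths of interest. The stream itself may be infinite. Let $L$ be the smallest power of two that is at least $\log(5N^4/\delta)$, and put
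\begin{equation}
\label{eq:par}
W=2^{10}L,\qquad h_j=2^{-j},\qquad T_j=2^{10}\,W\,2^j\max(2^j,L),\qquad u_j=h_jT_j .
\end{equation}
The \emph{scales} are the integers $j\ge0$ with $T_j\le N$. A \emph{$j$-block} is a time interval $((i-1)T_j,iT_j]$. Since $T_{j+1}/T_j\in\{2,4\}$, blocks of different scales are nested.

There are $K$ main cells and one spare cell. We write $x_k(n)$ for the content of cell $k$ after step $n$. Initially $x_k(1)=X_1$. The reported estimates are
\begin{equation}
\label{eq:out}
\widehat Q_n(q_k)=\max_{i\le k}x_i(n).
\end{equation}
The main cells are changed only by \emph{repairs}, which are started by a \emph{monitor}. At most one repair runs at a time. A repair of scale $j$ runs for one $j$-block, unless it is abandoned earlier. Within a step, the counts are updated first, then the repair acts, and then the monitor acts.

\medskip\noindent\textbf{The monitor.} Put
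\[
S_k(n)=\sum_{s=2}^n\big(\one\{X_s\le x_k(s-1)\}-q_k\big).
\]
The \emph{readings} of a $j$-block $(t,t']$ are
\begin{equation}
\label{eq:read}
a_k=\lfloor S_k(t')/u_j\rfloor-\lfloor S_k(t)/u_j\rfloor,\qquad k=1,\dots,K.
\end{equation}
A $j$-block is \emph{clean} if no repair of scale at most $j$ runs at any of its steps. At each step, the monitor inspects the clean blocks that have just ended, in order of increasing scale. It stops at the first one with $\max_k|a_k|\ge200$. If that block has scale $j$, the monitor raises an \emph{alarm of scale $j$}. Any unfinished repair is then abandoned, and a repair of scale $j$ occupies the next $j$-block.

\medskip\noindent\textbf{A repair of scale $j$.} Group the levels according to the intervals $((i-1)h_j,ih_j]$. There are at most $2^j$ nonempty groups. The smallest level in a group is its \emph{leader}.

In the first half of the block, record for each leader $k$ the fraction $\hat p_k$ of samples that are at most $x_k$. At the midpoint, for each leader with $|\hat p_k-q_k|<64h_j$, write $x_k$ into all cells of its group.

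The second half of the block is cut into $128\max(2^j,L)$ \emph{slots} of $4W2^j$ steps. The remaining groups are handled one after another, with one \emph{attempt} per slot. When an attempt is accepted, its candidate $y$ is written into all cells of the group, and the next group is taken up. If $\hat p_k<q_k$, an attempt has the following two parts. If $\hat p_k>q_k$, it is their mirror image.
\begin{itemize}
\item[] \emph{Draw.} During the first $2^j/64$ steps of the slot, keep in the spare cell the smallest sample above $x_k$. This is the candidate $y$. If there is no such sample, the attempt fails. (Attempts occur only when $64h_j\le1$, so $2^j/64$ is an integer.)
\item[] \emph{Check.} The slot ends with consecutive stretches of $W2^j,W2^{j-1},\dots,W$ steps, in this order. Let $H_i$ be the number of samples between $x_k$ and $y$ in the stretch of length $W2^i$. Accept at the end of the slot if $H_j\ge12W$ and $H_i\le48W$ for all $i\le j$.
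\end{itemize}
The first stretch confirms that the step has rank size of order $h_j$. The shorter stretches protect against a change of distribution during the attempt, which could turn a small step into a large one.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that the following holds for all levels and every stream.
\begin{itemize}
\item[(a)] SPIQE uses observations only through comparisons. It stores $K+1$ of them and $O(K)$ words of $O(L)$ bits, and takes amortized time $O(K)$ per sample. Its estimates are ordered at every step.
\item[(b)] For every $n$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
\max_{k\le K}\err_n(k)\ \le\ C\min_{1\le m\le\min(n,N)}\left\{d_n(m)+\sqrt{\frac Lm}+\frac{L^2}{m}\right\}.
\end{equation}
\end{itemize}
\end{theorem}

\noindent The proof is in Appendix \ref{app:main}. We add some remarks.

\smallskip\noindent\textit{Remark 1}: The last term in \eqref{eq:main} is dominated by the middle one once $m\ge L^3$. Neither $K$ nor the spacing of the levels appears on the right side. Taking $\delta=N^{-2}$ makes \eqref{eq:main} hold at all times $n\le N$ together, with probability $1-1/N$ and with $L=O(\log N)$.

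\smallskip\noindent\textit{Remark 2}: In part (a), the levels are binary fractions of $O(L)$ bits and a label counts as part of its observation. Labels can be cut to $2L$ bits. The chance that a new label then equals a stored one during $N$ given steps is at most $N(K+1)4^{-L}\le\delta$.

\smallskip\noindent\textit{Remark 3}: A distribution-free guarantee needs some access to the observations themselves. Consider a deterministic rule that, like MDUMIQE, only learns how each sample compares with numbers it has computed from earlier comparisons. Given its initial values, it has countably many possible outputs. There is thus a point mass for which its rank error is at least $\min(q_k,1-q_k)$ at all times.

\section{Comparison with other estimators}

We first evaluate \eqref{eq:main} for three common types of change. The estimator is the same in all three cases.

\begin{corollary}
\label{cor}
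Run SPIQE with $\delta=1/N$, and let $\mathcal E_n=\E\max_k\err_n(k)^2$. Below, $C$ is an absolute constant.
\begin{itemize}
\item[(i)] If $\|F_s-F_{s-1}\|_\infty\le\Delta\le L^{-4}$ for all $s$, and $\min(n,N)\ge L^{1/3}\Delta^{-2/3}$, then $\mathcal E_n\le C(L\Delta)^{2/3}$.
\item[(ii)] If the distribution changes at most $S$ times in the first $N$ steps, then $\frac1N\sum_{n\le N}\mathcal E_n\le C(S+1)L^2/N$.
\item[(iii)] If $\sum_{s=2}^N\|F_s-F_{s-1}\|_\infty\le V$, then $\frac1N\sum_{n\le N}\mathcal E_n\le C\{(L^2V/N)^{2/3}+L^2/N\}$.
\end{itemize}
\end{corollary}

For example, the normal streams of \cite{HYR} have a sinusoidal mean of period $T$, so $\Delta=O(1/T)$. Part (i) gives rank error $O((L/T)^{1/3})$ for any number of quantiles, however close they are.

Next we compare with estimators that store fewer or more observations. A \emph{comparison-based estimator with $M$ cells} keeps at most $M$ observations from one step to the next, and reports observations that it keeps. It learns only how each new sample compares with the stored ones. It may use randomness and unlimited further memory. This is the usual model for quantile sketches \cite{KLL}.

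Take $q_k=k/(K+1)$ and a horizon $n\ge1/\Delta$. Let $R(M)$ be the infimum over such estimators of the supremum, over streams with $\|F_s-F_{s-1}\|_\infty\le\Delta$, of
\[
\Big(\frac1{Kn}\sum_{s\le n}\sum_{k\le K}\E\,\err_s(k)^2\Big)^{1/2}.
\]
Here the estimator may know $\Delta$.

\begin{theorem}
\label{thm:cells}
There are absolute constants $c,C>0$ such that, whenever $K\Delta\le c$,
\begin{align}
cK^{-3/4}\Delta^{1/4}&\le R(K)\le C\big(\Delta\log(1/\Delta)\big)^{1/4},\label{eq:K}\\
c\,\Delta^{1/3}&\le R(\infty)\le R(K+1)\le C\big(\Delta\log(1/\Delta)\big)^{1/3}.\label{eq:K1}
\end{align}
\end{theorem}

The lower bound in \eqref{eq:K1} is the familiar rate for learning under drift \cite{BL}. The new content is the exponent $1/4$ in \eqref{eq:K} and the fact that one further cell restores $1/3$. With $K$ cells, an estimator must give up one of its estimates in order to try out a new sample, and most samples turn out to be useless.

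Finally we compare with estimators that keep all the data. At one fixed time and a fixed confidence level, the bound of \cite{MU} has $\log\log m$ where ours has $\log N$. In mean square, the factor $\log N$ cannot be avoided. This is the price of adaptation found in \cite{Lepski,BrL}, and we include a short proof for our setting.

\begin{proposition}
\label{prop:log}
Let $N$ be large and $\log N\le m\le\sqrt N$. Suppose that an estimator of the median, with unlimited memory, has mean squared rank error at most $N^{-3/4}$ at time $N$ for independent uniform samples on $[0,1]$. Then there is a stream with $d_N(m)=0$ on which its mean squared rank error at time $N$ is at least $c(\log N)/m$.
\end{proposition}

\noindent These three results are proved in Appendices \ref{app:cells} and \ref{app:rest}.

\section{Closing remarks}

We have shown that many ordered quantiles of an arbitrarily changing stream can be tracked at the optimal rate with constant memory per quantile and no step size. At the level of rates, this answers the question in \cite{HYR} about many quantiles under rapid change. We have also found that $K+1$ is exactly the number of stored observations that a comparison-based estimator needs for this.

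The constants in \eqref{eq:par} were chosen to keep the proof short. They are far too large for practical use, and we report no experiments. We have not determined the dependence of $R(K)$ on $K$, or the best form of the term $L^2/m$. The lower bound in \eqref{eq:K} does not cover estimators that do arithmetic on the observations. It would also be useful to have a version of \eqref{eq:main} whose error shrinks with $q_k(1-q_k)$ in the tails.

{\small
\begin{thebibliography}{99}
\bibitem{AM} A. Arasu and G. S. Manku. Approximate counts and quantiles over sliding windows. \emph{PODS}, 2004.
\bibitem{BL} R. D. Barve and P. M. Long. On the complexity of learning from drifting distributions. \emph{Inform. and Comput.} 138, 1997.
\bibitem{BEFK} R. Ben Basat, G. Einziger, R. Friedman and Y. Kassner. Efficient summing over sliding windows. \emph{SWAT}, 2016.
\bibitem{Berry} D. A. Berry, R. W. Chen, A. Zame, D. C. Heath and L. A. Shepp. Bandit problems with infinitely many arms. \emph{Ann. Statist.} 25, 1997.
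\bibitem{BG} A. Bifet and R. Gavald\`a. Learning from time-changing data with adaptive windowing. \emph{SDM}, 2007.
\bibitem{BrL} L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24, 1996.
\bibitem{Cao} J. Cao, L. E. Li, A. Chen and T. Bu. Incremental tracking of multiple quantiles for network monitoring in cellular networks. \emph{MICNET}, 2009.
\bibitem{CFG} V. Chernozhukov, I. Fern\'andez-Val and A. Galichon. Quantile and probability curves without crossing. \emph{Econometrica} 78, 2010.
\bibitem{DGIM} M. Datar, A. Gionis, P. Indyk and R. Motwani. Maintaining stream statistics over sliding windows. \emph{SIAM J. Comput.} 31, 2002.
\bibitem{DGT} T. Ding, I. Gibbs and R. J. Tibshirani. Calibrated multi-level quantile forecasting. arXiv:2512.23671.
\bibitem{Fr} D. A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3, 1975.
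\bibitem{GM} S. Guha and A. McGregor. Stream order and order statistics: quantile estimation in random-order streams. \emph{SIAM J. Comput.} 38, 2009.
\bibitem{HYRR} H. L. Hammer, A. Yazidi, M. A. Riegler and H. Rue. Efficient quantile tracking using an oracle. \emph{Applied Intelligence}, 2022.
\bibitem{HYR} H. L. Hammer, A. Yazidi and H. Rue. Estimation of multiple quantiles in dynamically varying data streams. arXiv:1702.00046.
\bibitem{HYR2} H. L. Hammer, A. Yazidi and H. Rue. Joint tracking of multiple quantiles through conditional quantiles. arXiv:1902.05428.
\bibitem{KLL} Z. Karnin, K. Lang and E. Liberty. Optimal quantile approximation in streams. \emph{FOCS}, 2016.
\bibitem{Lepski} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 1990.
\bibitem{LDO} T. Liu, E. Dobriban and F. Orabona. A black-box reduction from regret to multi-level coverage. arXiv:2611.12059.
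\bibitem{MMS} Q. Ma, S. Muthukrishnan and M. Sandler. Frugal streaming for estimating quantiles: one (or two) memory suffices. arXiv:1407.1121.
\bibitem{MU} A. Mazzetto and E. Upfal. An adaptive algorithm for learning with unknown distribution drift. \emph{NeurIPS}, 2023. arXiv:2305.02252.
\bibitem{MV} A. McGregor and P. Valiant. The shifting sands algorithm. \emph{SODA}, 2012.
\bibitem{OT} E. Ochoa Rivera and A. Tewari. Online conformal prediction: enforcing monotonicity via online optimization. arXiv:2605.12668.
\bibitem{Tierney} L. Tierney. A space-efficient recursive procedure for estimating a quantile of an unknown distribution. \emph{SIAM J. Sci. Stat. Comput.} 4, 1983.
\end{thebibliography}}

\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

We use the following inequality of Freedman \cite{Fr}.

\begin{theorem}
\label{thm:Fr}
Let $\xi_1,\dots,\xi_T$ be martingale differences with $|\xi_s|\le1$, and let $V$ be the sum of their conditional variances. For $x,v>0$,
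\[
P\Big(\Big|\sum_s\xi_s\Big|\ge x,\ V\le v\Big)\le2\exp\Big(-\frac{x^2}{2v+2x/3}\Big).
\]
\end{theorem}

\begin{lemma}
\label{lem:count}
Let $H$ be the sum of at most $N$ consecutive terms of an adapted $0/1$ sequence, over a fixed interval. Let $\Lambda$ be the sum of their conditional means. With probability at least $1-2Ne^{-L}$,
\begin{equation}
\label{eq:count}
|\sqrt H-\sqrt\Lambda|\le3\sqrt L=\tfrac3{32}\sqrt W .
\end{equation}
\end{lemma}

\begin{proof}
Here $V\le\Lambda\le N$. Apply Theorem \ref{thm:Fr} with $x=\sqrt{2vL}+L$ for $v=1,\dots,N$. With the stated probability, $|H-\Lambda|\le\sqrt{2(\Lambda+1)L}+L$. If $\Lambda\ge L$, the right side is at most $3\sqrt{\Lambda L}$, which gives \eqref{eq:count}. If $\Lambda<L$, then $H\le4L$, and \eqref{eq:count} holds again.
\end{proof}

\subsection{Memory and time}

The estimates \eqref{eq:out} are ordered by construction. A repair needs the spare cell, one counter per leader and $O(1)$ further counters, since the $H_i$ are tested one after another.

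For the monitor, we claim that every reading it inspects satisfies $|a_k|\le400$. At scale $0$ we have $u_0=T_0$, so $|a_k|\le2$. Suppose that a $j$-block with $j\ge1$ is inspected. It is clean, so its $(j-1)$-blocks are clean. No alarm of scale less than $j$ was raised at the end of any of them. For the last one, this is because the monitor reached scale $j$. For the others, such an alarm would have started a repair inside the $j$-block. Thus all their readings are at most $199$ in absolute value, and $S_k$ changes by less than $200u_{j-1}$ over each. Over the $j$-block it changes by less than $200h_{j-1}T_j=400u_j$. This proves the claim.

An inspected reading is therefore determined by its residue modulo $2^{10}$. For each $k$ and $j$, it suffices to store the ten bits of $\lfloor S_k(t)/u_j\rfloor\bmod2^{10}$, where $t$ is the start of the current $j$-block. Let $J=O(\log N)$ be the largest scale. Every $u_j$ divides $u_J$, so $S_k$ can be kept modulo $2^{10}u_J$. Each level thus needs $O(L)$ bits. The clock modulo $T_J$ and the flags for clean blocks take another $O(L)$ bits.

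Each step costs $O(K)$ operations, plus $O(K)$ for each block that ends at it. On average at most $2/T_0$ blocks end per step. This proves part (a).

\subsection{The good event}

Fix $n$. There are $K+1$ relevant $0/1$ sequences. The first $K$ are $\one\{X_s\le x_k(s-1)\}$. The last indicates that a check is in progress and $X_s$ lies between the leader's value and the candidate. We require \eqref{eq:count} for each sequence and each subinterval of $(n-N,n]$. This fails with probability at most $2(K+1)N^3e^{-L}\le4N^4e^{-L}$. On an interval of length $T\ge T_j/2$, \eqref{eq:count} implies
\begin{equation}
\label{eq:freq}
|H-\Lambda|/T\le6\sqrt{L/T}\le h_j .
\end{equation}

Next consider a slot of scale $j$ in which an upward attempt from $x$ begins. Downward attempts are symmetric. Put $h=h_j$, and let $G$ be the conditional law of the first sample of the slot. Define the intervals
\[
A_1=\{y>x:G((x,y])\le20h\},\qquad A_2=\{y>x:20h<G((x,y])\le40h\}.
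\]
Call the slot \emph{regular} if $G((x,\infty))\ge40h$ and the laws of all $b=2^j/64$ samples of the draw are within $2h$ of $G$ in supremum norm. Call it \emph{lucky} if it is not regular, or if the smallest of these samples above $x$ lies in $A_2$. A slot in which no attempt of scale $j$ begins is also called lucky.

Given the past, each slot is lucky with probability at least $1/16$. To see this, assume $G((x,\infty))\ge40h$. From the first step, if any, whose law is more than $2h$ from $G$, replace the samples by fresh samples from $G$. This changes the samples only in slots that are not regular. Each sample now has conditional probability at least $16h$ of lying in $A_2$, and at most $44h$ of lying in $A_1\cup A_2$. So the probability that exactly one sample lies in $A_1\cup A_2$, and that it lies in $A_2$, is at least
\[
16hb\,(1-44h)^{b-1}\ge\tfrac14\big(1-\tfrac{44}{64}\big)>\tfrac1{16}.
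\]

A $j$-block has $128\max(2^j,L)$ slots. The number of lucky ones dominates a binomial variable with mean $8\max(2^j,L)$. By Chernoff's bound it is at least $4\cdot2^j$, except with probability $e^{-L}$. We require this for all blocks contained in $(n-N,n]$, of which there are at most $N$.

All these requirements together fail with probability at most $5N^4e^{-L}\le\delta$. From now on we assume that they hold. The rest of the argument is deterministic, and so covers all $m$ at once.

\subsection{The effect of repairs and the meaning of readings}

Fix $m\le\min(n,N)$. If $m<3T_0$, then \eqref{eq:main} is trivial for large $C$. Otherwise let $j^*$ be the largest scale with
\[
3T_{j^*}\le m\qquad\text{and}\qquad h_{j^*}\ge d_n(m).
\]
Write $T^*=T_{j^*}$ and $h^*=h_{j^*}$. One of the two conditions fails at $j^*+1$, so
\begin{equation}
\label{eq:hstar}
h^*\le C\big(d_n(m)+\sqrt{L/m}+L^2/m\big).
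\end{equation}

Let $t_0$ be the multiple of $T^*$ with $T^*\le n-t_0<2T^*$, and put $F=F_n$. For all $s\in(t_0-T^*,n]$ we have $\|F_s-F\|_\infty\le h^*$. Hence the masses that $F_s$ and $F$ give to an interval differ by at most $2h^*$. Define
\[
e_t=\max_k|F(x_k(t))-q_k| .
\]
Since the levels increase, \eqref{eq:out} gives $\max_k\err_n(k)\le e_n$. So it remains to prove $e_n\le Ch^*$.

Call a repair \emph{fine} if its scale exceeds $j^*$. Fine repairs start at multiples of $T^*$ and only one runs at a time. Hence at most two of them run during $(t_0,n]$. Any other repair that runs during $(t_0,n]$ has its first step in that interval. Note also that a repair writes each cell at most once, and that a leader's value is unchanged from the start of the repair until its group is written.

\begin{lemma}
\label{lem:facts}
The following hold during $(t_0,n]$.
\begin{itemize}
\item[(i)] If an attempt of scale $j$ is accepted, the $F$-mass between the leader's value and the candidate is at most $52h_{\min(j,j^*)}$. If $j\le j^*$, it is at least $9h_j$.
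\item[(ii)] Over any part of its run, a fine repair raises $e$ by at most $53h^*$.
\item[(iii)] A write by a repair of scale $j\le j^*$ leaves $e$ at most the larger of its previous value and $67h_j$. If such a repair is not abandoned and its block $(t,t']$ has $t'\le n$, then
\[
e_{t'}\le\max(e_t-8h_j,\ 67h_j).
\]
\item[(iv)] Let $(t,t']\subseteq(t_0,n]$ be a clean $j$-block with $j\le j^*$. If some $|a_k|\ge200$, then $e_s\ge197h_j$ for some $s\in[t,t')$. Otherwise $e_{t'}\le255h_j$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $i=\min(j,j^*)$. The stretch of length $W2^i$ lies within the last $2W2^i\le T^*$ steps before acceptance. It therefore lies in $(t_0-T^*,n]$, even if the attempt began much earlier. By \eqref{eq:count}, $H_i\le48W$ gives $\Lambda\le50W$. So the average conditional mass of the interval is at most $50h_i$, and its $F$-mass is at most $50h_i+2h^*\le52h_i$. If $j\le j^*$, then $H_j\ge12W$ gives $\Lambda\ge11W$, and the $F$-mass is at least $11h_j-2h^*\ge9h_j$.

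(ii) By (i), each written value is within $F$-mass $52h^*$ of a leader's value that this repair has not changed before. The levels in a group differ by less than $h^*$.

(iii) Put $h=h_j$. By \eqref{eq:freq} and the drift bound, $|\hat p_k-F(x_k)|\le2h$ for each leader. If $|\hat p_k-q_k|<64h$, the leader's error is at most $66h$, and the errors written to its group are at most $67h$.

Suppose instead that $\hat p_k\le q_k-64h$; the opposite case is symmetric. Then $F(x_k)\le q_k-62h$. By (i), an accepted candidate raises the leader's rank by between $9h$ and $52h$. It does not overshoot, so it lowers the leader's error by at least $9h$. Each cell of the group then has error at most the leader's old error minus $8h$. This proves the first claim. It also proves the second, provided that all groups are written.

All laws during the repair are within $2h$ of each other. In an upward attempt, $G((x_k,\infty))\ge1-F(x_k)-h\ge61h$. So every slot with an attempt is regular. If the slot is lucky, the interval between $x_k$ and the candidate has $G$-mass in $[20h,40h]$. Its conditional mass is then in $[16h,44h]$ throughout the check. The stretch of length $W2^j$ has $\Lambda\ge16W$, and every stretch has $\Lambda\le44W$. By \eqref{eq:count}, the attempt is accepted. There are at least $4\cdot2^j$ lucky slots and at most $2^j$ groups, so all groups are written.

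(iv) Put $h=h_j$, and let $\bar e_k$ be the average of $F(x_k(s))-q_k$ over $s\in[t,t')$. The rounding in \eqref{eq:read}, the sampling error \eqref{eq:freq} and the drift each contribute at most $h$. Hence
\[
|a_kh-\bar e_k|\le3h .
\]
This gives the first claim.

If all $|a_k|\le199$, then all $|\bar e_k|\le202h$. This bounds the error of every cell that is not written during the block. As the block is clean, any write is made by a repair of scale greater than $j$. Such a repair cannot start in the interior of the block, so there is only one. By (i), it changes each leader's value at most once, by $F$-mass at most $52h$. A leader written during the block thus ends with error at most $254h$, and the rest of its group with error at most $255h$.
\end{proof}

\subsection{Induction over the scales}

If $j^*<10$, then $e_n\le1\le2^{10}h^*$ and we are done. Otherwise we construct times $t_0\le t_1\le\dots\le t_{j^*-10}$, with $t_{j+1}-t_j\le202\,T_{j+2}$, such that
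\begin{equation}
\label{eq:ind}
e_s<197h_j\ \text{ for all }s\in[t_j,n],\quad\text{and no repair of scale at most $j$ runs during }(t_j,n].
\end{equation}
Since $T_{j+1}\ge2T_j$, the increments sum to at most $404\,T_{j^*-9}\le\frac{404}{512}T^*$. So all these times are less than $n$.

For $j=0$, \eqref{eq:ind} holds because $e_s\le1$ and readings of scale $0$ never cause an alarm.

Assume \eqref{eq:ind} for some $j<j^*-10$, and put $h=h_{j+2}$. After $t_j$ we have $e<788h$, and all repairs have scale at least $j+1$. By Lemma \ref{lem:facts}(ii) and (iii), the following hold from then on.
\begin{itemize}
\item The fine repairs together add at most $106h^*\le106h$ to $e$.
\item No other write lifts $e$ above the larger of its current value and $134h$.
\item A repair of scale $j+1$ or $j+2$ that is not abandoned takes $e$ to at most $\max(e-8h,134h)$.
\end{itemize}
Let $t$ be the first multiple of $T_{j+2}$ with $t\ge t_j$, and put $t'=t+200\,T_{j+2}$. Consider the $200$ blocks of scale $j+2$ in $(t,t']$. There are two cases.

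\emph{Case 1: some block is clean and ends without an alarm of scale at most $j+2$.} Its readings were inspected, so $e\le255h$ at its end by Lemma \ref{lem:facts}(iv). It follows that $e_s\le255h+106h$ for all $s\in[t',n]$.

\emph{Case 2: every clean block ends with such an alarm.} Then every clean block is followed by one that is not clean, so at least $100$ of the blocks are not clean. Each of these contains a repair of scale $j+1$ or $j+2$ that is not abandoned. Indeed, by \eqref{eq:ind} a repair of scale $j+1$ cannot be abandoned. A repair of scale $j+2$ can only be abandoned for one of scale $j+1$, which then lies in the same block. Applying the three statements above in time order gives
\[
e_s\le\max(788h-800h,\ 134h)+106h\qquad\text{for all }s\in[t',n].
\]

In both cases $e_s\le361h<394h=197h_{j+1}$ on $[t',n]$. By Lemma \ref{lem:facts}(iv), no $(j+1)$-block contained in $(t',n]$ causes an alarm. So no repair of scale $j+1$ runs during $(t_{j+1},n]$, where $t_{j+1}=t'+T_{j+1}$. This is \eqref{eq:ind} for $j+1$, and $t_{j+1}-t_j\le202\,T_{j+2}$.

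Taking $j=j^*-10$ in \eqref{eq:ind} gives $e_n\le197\cdot2^{10}h^*$. With \eqref{eq:hstar}, this proves part (b). \qed

\section{Proof of Theorem \ref{thm:cells}}
\label{app:cells}

\subsection{The lower bound for $K$ cells}

Let $X_t$ be independent and uniform on $[t\Delta,1+t\Delta]$. The \emph{rank} of $x$ at time $t$ is $F_t(x)$. The rank of a stored value falls by $\Delta$ per step until it reaches zero. Put
\[
g=\frac1{K+1},\qquad\epsilon=(\Delta g^3)^{1/4}.
\]
For small $c$ we have $2\Delta\le\epsilon\le g/20$. Let $D_t$ be the sum over $k$ of the squared distance from $q_k$ to the nearest rank of a value stored after step $t$. Then $\sum_k\err_t(k)^2\ge D_t$. Call an observation a \emph{hit} if it is stored on arrival and its rank is then within $2\epsilon$ of a level. Let $Z$ be the number of hits up to time $n$.

\emph{Many hits are needed.} Say that a stored value \emph{serves} a level if its rank is within $\epsilon$ of that level, and is \emph{idle} if it serves no level. Let $U$ be the number of pairs $(k,t)$, $t\le n$, for which $q_k$ is not served at time $t$. Then $U\le\epsilon^{-2}\sum_tD_t$. Different levels are served by different values, and at most $K$ values are stored. So at each time the number of idle values is at most the number of unserved levels.

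A given value serves a given level $q_k$ for at most $2\epsilon/\Delta+1\le3\epsilon/\Delta$ steps. If it serves $q_k$ but did not arrive within $2\epsilon$ of $q_k$, it was stored and idle while its rank passed through $(q_k+\epsilon,q_k+2\epsilon]$. That takes at least $\epsilon/(2\Delta)$ steps. There are thus at most $2\Delta U/\epsilon$ such pairs of a value and a level. Counting the served pairs $(k,t)$ gives $Kn-U\le(3\epsilon/\Delta)(Z+2\Delta U/\epsilon)$, and hence
\begin{equation}
\label{eq:need}
Kn\le\frac{3\epsilon}{\Delta}Z+\frac7{\epsilon^2}\sum_{t\le n}D_t .
\end{equation}

\emph{Hits are expensive.} Condition on the past and on the estimator's random bits. The ranks at time $t$ of the values stored after step $t-1$ cut $[0,1]$ into gaps. The rank of $X_t$ is uniform, and the decision to store it depends only on the gap that contains it.

Consider a gap of length $\ell>g/4$, so that $\lceil\ell/g\rceil\le4\ell/g$. The part of it within $2\epsilon$ of a level has length at most $16\epsilon\ell/g$. The part within $g/16$ of a level has length at most $\ell/2$. If a value farther than $g/16$ from all levels is stored, the other values, at most $K-1$ in number, leave some level at distance at least $g/16$. Then $D_t\ge g^2/256$. So the probability of a hit in such a gap at time $t$ is at most
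\[
\frac{32\epsilon}{g}\,P\big(D_t\ge g^2/256\big)\le2^{13}\epsilon g^{-3}\,\E D_t .
\]

Now consider a gap of length at most $g/4$ that comes within $2\epsilon$ of a level. Both its endpoints are ranks of stored values. At time $t-1$, both values were within $g/4+2\epsilon+\Delta<g/2$ of that level. So some other level was at distance at least $g/2$ from all stored values, and $D_{t-1}\ge g^2/4$. The rank of $X_t$ is within $2\epsilon$ of a level with probability at most $4\epsilon K$. So the probability of a hit in such a gap is at most $16\epsilon g^{-3}\,\E D_{t-1}$. At $t=1$ there are no such gaps.

Summing over $t$ gives $\E Z\le2^{14}\epsilon g^{-3}\sum_t\E D_t$. We insert this in \eqref{eq:need} and use $\epsilon^4=\Delta g^3$ to get
\[
Kn\le2^{16}\epsilon^{-2}\sum_{t\le n}\E D_t .
\]
Therefore $R(K)\ge2^{-8}\epsilon\ge cK^{-3/4}\Delta^{1/4}$.

\subsection{The upper bound for $K$ cells}

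We give each level its own cell, and keep a sample until a test rejects it. Such rules are familiar from bandit problems with infinitely many arms \cite{Berry}. Sorting the $K$ values before reporting them does not increase the sum of squared rank errors; compare \cite{CFG}. So it suffices to treat one level $q$.

Put $\ell=1+\log(1/\Delta)$, $\epsilon=(\ell\Delta)^{1/4}$ and $T=\lfloor\epsilon/\Delta\rfloor$. An \emph{episode} begins by storing the current sample $x$. Let $Z_a$ be the number of the next $a$ samples that are at most $x$. The episode ends at the first $a$ with
\[
|Z_a-aq|>2\epsilon a+\sqrt{\ell a},
\]
or at $a=T-1$. The following sample begins a new episode.

Let $D$ be the rank error of $x$ on arrival. The rank is uniform, so $P(D\le\epsilon)\ge\epsilon$. During the episode the rank changes by at most $\epsilon$. By the Azuma--Hoeffding inequality, $Z_a$ stays within $\sqrt{\ell a}$ of the sum of its conditional means for all $a<T$, except with conditional probability $2Te^{-2\ell}\le1/T$. Outside this exception there are three observations to make.
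\begin{itemize}
\item If $D\le\epsilon$, the episode lasts $T$ steps.
\item If $D<6\epsilon$, the squared error is at most $49\epsilon^2$ at each step.
\item If $D\ge6\epsilon$, the episode lasts at most $16\ell/D^2+2$ steps, each with squared error at most $4D^2$. Its total squared error is at most $72\ell$.
\end{itemize}
The exception adds at most $1$ to the expected total squared error of an episode.

Given the past, each episode has expected length at least $\epsilon T/2$. The episodes that begin by time $n$ have total length at most $n+T\le2n$. So their expected number is at most $4n/(\epsilon T)$. The time average of the mean squared error is therefore at most
\[
49\epsilon^2+\frac{4(72\ell+1)}{\epsilon T}\le C\Big(\epsilon^2+\frac{\ell\Delta}{\epsilon^2}\Big)=2C\epsilon^2 .
\]
This completes the proof of \eqref{eq:K}.

\subsection{More than $K$ cells}

For the upper bound in \eqref{eq:K1}, run SPIQE with $N=\lceil1/\Delta\rceil$ and $\delta=1/N$. Then $L=O(\log(1/\Delta))$, and $\Delta\le L^{-4}$ for small $c$. Corollary \ref{cor}(i) covers the times $t\ge L^{1/3}\Delta^{-2/3}$. At earlier times we use \eqref{eq:main} with $m=t$. The drift there is at most $(L\Delta)^{1/3}$, and by \eqref{eq:sum} below the other terms contribute $O(L^2)$ in total. Since $L^2/n\le L^2\Delta\le(L\Delta)^{2/3}$, the bound follows.

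For the lower bound, let $G_a$ have density $1+a$ on $[0,1/2]$ and $1-a$ on $(1/2,1]$. For $x\in[0,1]$,
\[
G_a(x)=x+a\min(x,1-x).
\]
If $q\in[1/4,3/4]$ and $0<a\le1$, no $x$ has rank error less than $a/8$ under both $G_a$ and $G_{-a}$. Indeed, either $\min(x,1-x)\ge1/8$ and the two ranks differ by at least $a/4$, or their average is at least $1/8$ from $q$.

Put $m=\lfloor\Delta^{-2/3}\rfloor$, and cut time into intervals of $4m$ steps. Give each interval an independent fair sign $\xi$. Its $i$th sample has law $G_{\xi a_i}$, where $a_i=\Delta\min(i,4m-i)/4$. This stream obeys the drift bound.

The Kullback--Leibler divergence between the two laws of an interval is $O(m^3\Delta^2)=O(1)$. Hence every test for $\xi$ errs with probability at least an absolute constant. For $m\le i\le3m$ we have $a_i\ge m\Delta/4$. At these steps, each level in $[1/4,3/4]$ has mean squared error at least $c(m\Delta)^2$. A constant fraction of all pairs of a level and a time is of this kind, so $R(\infty)\ge c\Delta^{1/3}$. \qed

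\section{Proofs of Corollary \ref{cor} and Proposition \ref{prop:log}}
\label{app:rest}

\begin{proof}[Proof of Corollary \ref{cor}]
Errors are at most $1$, so the event on which \eqref{eq:main} fails adds at most $1/N$ to $\mathcal E_n$. For (i), take $m=\lceil L^{1/3}\Delta^{-2/3}\rceil$.

For (ii) and (iii), cut time into segments, and let $m$ be the number of steps so far in the current segment. The segments may be random, because \eqref{eq:main} holds for all $m$ at once. Apart from the drift term, each segment contributes at most a constant times
\begin{equation}
\label{eq:sum}
\sum_{m\le N}\min\Big(1,\frac Lm+\frac{L^4}{m^2}\Big)=O(L^2).
\end{equation}
In (ii), use the at most $S+1$ segments on which the distribution is constant. In (iii), start a new segment whenever the accumulated variation would exceed $\epsilon$. There are at most $1+V/\epsilon$ segments, and $d_n(m)\le\epsilon$. The average is $O(\epsilon^2+L^2(1+V/\epsilon)/N)$, and we take $\epsilon=(L^2V/N)^{1/3}$.
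\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:log}]
Put $a^2=(\log N)/(8m)\le1/8$. Let $P_0$ be the law of the uniform stream. Let $P_1$ be the law obtained by drawing the last $m$ samples from $G_a$ instead, with $G_a$ as in Appendix \ref{app:cells}. Let $A$ be the event that the estimate at time $N$ is at most $1/2-a/4$. By Markov's inequality,
\[
P_0(A)\le16N^{-3/4}/a^2\le128N^{-1/4}.
\]
The likelihood ratio has second moment $(1+a^2)^m\le N^{1/8}$ under $P_0$. By the Cauchy--Schwarz inequality, $P_1(A)\le12N^{-1/16}\le1/2$ for large $N$. Outside $A$, the rank error under $G_a$ is at least
\[
(1+a)(1/2-a/4)-1/2\ge a/8 .
\]
So the mean squared error under $P_1$ is at least $a^2/128$.
\end{proof}

\end{document}
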